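# A tight worst-case analysis of cutting planes for the capacitated open vehicle routing problem

Claude

*Autonomous unpublished manuscript*

The branch-and-cut algorithm of Letchford, Lysgaard and Eglese for the *capacitated open vehicle routing problem* combines inequalities inherited from the closed problem with two asymmetric classes, the balancing and mixed strengthened comb inequalities. We determine how strong this approach can become for metric costs. With a *complete* description of the closed polytope and all inequalities of both classes, the worst-case ratio of the optimum to the lower bound is exactly 3/2. This holds already for two vehicles and unit demands. On such instances, exponentially many inequalities of the two classes can be needed to get below $3/2-\varepsilon$, whatever the branching rule. For general demands and $K$ vehicles, the ratio remains 3/2 if we also add the set partitioning relaxation and every valid inequality whose depot asymmetry takes $o(\log K)$ distinct values. The logarithmic threshold is best possible.

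**Keywords:** vehicle routing; branch-and-cut; integrality gap

## Introduction

In the capacitated vehicle routing problem (CVRP), each vehicle leaves a depot, serves some customers and comes back. In the open version (COVRP), the journey back is dropped. Since a great deal is known about cutting planes for the CVRP (eg, Lysgaard *et al*, 2004), it is natural to ask how much of their strength carries over.

The closest earlier work is that of Letchford *et al* (2007). They observed that each valid inequality for the CVRP gives a *symmetric* inequality for the COVRP, and that *balancing* inequalities must be added to obtain a correct formulation. They gave a fractional point on six customers that satisfies both families, and introduced *mixed strengthened comb* inequalities to remove it. Their experiments suggested that open instances tend to be slightly easier than closed ones. As a next step they proposed adding column generation, in the manner of Fukasawa *et al* (2006); see Pessoa *et al* (2008) for algorithms of that kind.

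The six-customer example does not tell us how much of the optimal cost can be lost, or whether better cuts for the closed problem could recover it. We know of no earlier answer to either question. Worst-case comparisons of inequality classes were made for the travelling salesman problem by Goemans (1995), and integrality ratios for the closed CVRP are discussed by Blauth *et al* (2023). Limits on inequalities with restricted coefficients have been studied for knapsack problems (eg, Faenza *et al*, 2018).

In this paper, we give the open problem *all* valid inequalities of the closed one and measure the gap that is left. For metric costs and a fixed fleet of $K$ vehicles, we prove the following.

- With the balancing inequalities, the worst-case ratio of the optimum to the bound is exactly 3/2, with or without the mixed strengthened combs. Two vehicles suffice, with either unit demands or Euclidean costs (Theorems 1 and 2).
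- For each $\varepsilon>0$ there are unit-demand instances with $n$ customers on which branch-and-cut based on these classes needs $2^{\Omega(\varepsilon n)}$ cuts to certify more than $2/3+\varepsilon$ of the optimum. The closed versions of these instances have no gap at the root (Theorem 3, Corollary 1 and Proposition 1).
- For general demands and Euclidean costs, the ratio is still 3/2 after we add column generation and every valid inequality whose asymmetry takes $o(\log K)$ values, or integer values of size $K^{o(1)}$. In contrast, $O(\log K)$ integer values of size $O(K)$ give ratio $1+\varepsilon$ for any fixed $\varepsilon$ (Theorem 4 and Proposition 2).

The exponential bound uses the counting method of Chvátal *et al* (1989), in which one exhibits many points of which each inequality removes only a few. Related arguments appear in Kaibel and Weltge (2015) and Dey *et al* (2023).

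The paper is organized as follows. We first recall the formulation and the inequalities. The next three sections treat the three results in turn, and we end with some remarks. The longest proof is given in Appendix A.

## Formulation and valid inequalities

### Formulation

We use the notation of Letchford *et al* (2007). The depot is 0, the customer set is $V_c=\{1,\ldots,n\}$, and $V=V_c\cup\{0\}$. Customer $i$ has demand $q_i>0$. A solution partitions the customers into exactly $K$ non-empty routes, each of load at most $Q$. We consider only feasible instances.

The costs $c_{ij}$ are *metric* if they are non-negative, symmetric and satisfy the triangle inequality. We let several vertices share a location. None of our relaxations depends on the costs, so a perturbation can separate such vertices while changing our ratios arbitrarily little.

There is a variable $x_{ij}$ for each unordered pair of customers. The variables $y_{0i}$ and $y_{i0}$ indicate that $i$ is first and last on its route, respectively. The cost of $z=(x,y)$ is
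$$c(z)=\sum_{1\le i<j\le n}c_{ij}x_{ij}+\sum_{i\in V_c}c_{0i}y_{0i}.$$
For $S\subseteq V_c$, let $E(S)$ be the set of edges within $S$, and $\bar\delta(S)$ the set of edges between $S$ and $V_c\setminus S$. Put $y^-(S)=\sum_{i\in S}y_{0i}$, $y^+(S)=\sum_{i\in S}y_{i0}$ and $k(S)=\lceil q(S)/Q\rceil$. Every solution satisfies
$$x(\bar\delta(\{i\}))+y_{0i}+y_{i0}=2\quad(i\in V_c),\qquad y^-(V_c)=y^+(V_c)=K,\qquad 0\le z\le 1. \tag{1}$$
We write $P$ for the convex hull of the solutions and OPT for the optimal cost.

### Symmetric inequalities

The *shadow* of $z$ is the vector obtained by extending $x$ with $x_{0i}=y_{0i}+y_{i0}$. A symmetric inequality is a valid inequality for the CVRP with the same $q$, $Q$ and $K$, applied to the shadow. Let $P_{\rm sym}$ be the set of points that satisfy (1) and all symmetric inequalities. Thus the shadow of a point of $P_{\rm sym}$ is a convex combination of closed solutions.

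### Asymmetric inequalities

The balancing inequalities are
$$\sigma_S(z):=x(\bar\delta(S))+y^+(S)-y^-(S)\ge 0\qquad(S\subseteq V_c). \tag{2}$$
For $|S|\le1$ they follow from (1).

A mixed strengthened comb, or simply a *comb*, has a handle $H\subset V_c$ and teeth $T_1,\ldots,T_t\subset V$. Each tooth meets both $H$ and $V\setminus H$, but the intersection of two teeth never meets both. The teeth that avoid the depot are indexed by $\mathcal N$, and the others are divided among index sets $\mathcal D$, $\mathcal S$ and $\mathcal R$. Put
$$\gamma_i=k(T_i\cap H)+\begin{cases}k(T_i)+k(T_i\setminus H)& i\in\mathcal N,\\ k(V\setminus T_i)+k(V\setminus(T_i\setminus H))& i\in\mathcal D,\\ 2& i\in\mathcal S\cup\mathcal R,\end{cases}$$
and suppose that $\gamma=\sum_i\gamma_i$ is odd. Writing $F^\circ$ for $F\setminus\{0\}$, the comb inequality of Letchford *et al* (2007, Theorem 1) is
$$x(E(H))+\sum_{i=1}^t x(E(T_i^\circ))+\sum_{i\in\mathcal D\cup\mathcal S}y^+(T_i^\circ)+\sum_{i\in\mathcal D\cup\mathcal R}y^-(T_i^\circ)\le |H|+\sum_{i=1}^t|T_i|+|\mathcal D|(K-1)-\frac{\gamma+1}{2}. \tag{3}$$

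Let $P_{\rm mix}$ be the set of points of $P_{\rm sym}$ that satisfy all inequalities (2) and (3), and let LB be the minimum cost over $P_{\rm mix}$. Neither better separation routines nor new inequalities for the closed CVRP can raise the root bound of their algorithm above LB.

We need only one property of combs, which comes from their validity proof.

**Lemma 1** *Let $\kappa(z)$ be the slack of a comb inequality. There are customer sets $S_1,\ldots,S_p$, with $p\le 2n$, such that*
$$2\kappa(z)+1\ge\tfrac12\sum_{j=1}^p\sigma_{S_j}(z)\qquad\text{for all } z\in P_{\rm sym}. \tag{4}$$

**Proof** Add the degree equations for $H$ and, for each tooth $T_i$, one inequality for each of the sets $F=T_i\cap H$, $T_i$ and $T_i\setminus H$. If $0\notin F$, use the symmetric inequality $x(E(F))\le|F|-k(F)$. If $0\in F$, use

- for $i\in\mathcal D$, the symmetric inequality $x(E(F^\circ))+y^+(F^\circ)+y^-(F^\circ)\le|F^\circ|+K-k(V\setminus F)$;
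- for $i\in\mathcal S$, the inequality $x(E(F^\circ))+y^+(F^\circ)\le|F^\circ|$, whose slack is $\frac12\sigma_{V_c\setminus F^\circ}(z)$ by (1);
- for $i\in\mathcal R$, the inequality $x(E(F^\circ))+y^-(F^\circ)\le|F^\circ|$, whose slack is $\frac12\sigma_{F^\circ}(z)$ by (1).

No edge leaving $H$ lies within two teeth. Hence each coefficient in the sum is at least twice the corresponding coefficient in (3). The right-hand side of the sum is twice that of (3), plus one. So $2\kappa(z)+1$ is at least the total slack of the inequalities used, and the symmetric ones have non-negative slack. Finally, the teeth containing the depot meet $H$ in disjoint non-empty sets, so there are at most $n$ of them. □

## The worst-case ratio

### The upper bound

Symmetric inequalities alone give no guarantee. Take $K=Q=2$, with two unit-demand customers at the depot and two at a common distant point. Join each pair by an edge, and set $y_{0i}=1$ for the near customers and $y_{i0}=1$ for the far ones. This is a point of $P_{\rm sym}$ of cost zero. The balancing inequalities limit the loss to a constant factor.

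**Theorem 1** *If the costs are metric and $z\in P_{\rm sym}$ satisfies the balancing inequalities, then* $\mathrm{OPT}\le\frac32c(z)$.

**Proof** Put $r_i=c_{0i}$, $\xi=\sum_{i<j} c_{ij}x_{ij}$, $a^-=\sum_i r_iy_{0i}$ and $a^+=\sum_i r_iy_{i0}$, where all sums are over customers. Then $c(z)=\xi+a^-$. Apply (2) to $S=\{i:r_i\le s\}$ and integrate over $0\le s\le\max_i r_i$. Since $y^-(V_c)=y^+(V_c)$, this gives
$$a^+-a^-\le\sum_{i<j}|r_i-r_j|\,x_{ij}\le\xi.$$

Now draw a random closed solution whose expectation is the shadow of $z$, and orient each route by a fair coin. We obtain an open solution of expected cost
$$\xi+\tfrac12(a^-+a^+)\le\tfrac32\xi+a^-\le\tfrac32c(z).\qquad\square$$

### Folded pairs

Our examples are built from the kind of invalid integer point that balancing inequalities were designed to remove.

**Definition 1** A *folded pair* consists of two disjoint paths, each with at least two customers and with $x_e=1$ on its edges. The *inner* path has $y_{0i}=1$ at both ends. The *outer* path has $y_{i0}=1$ at both ends.

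**Lemma 2** *Let $z$ be a 0–1 point made up of disjoint open routes and folded pairs. If $\sigma_S(z)<0$, then $S$ contains the inner path of some folded pair and is disjoint from its outer path.*

**Proof** We consider the contribution of each path to $\sigma_S(z)$. An open route contributes twice the number of its steps from a customer outside $S$ to one inside $S$.

An inner path contributes at least $-2$. If it has a customer outside $S$, then each end in $S$ is separated from that customer by its own edge of $\bar\delta(S)$, so the contribution is non-negative.

An outer path contributes at least 0. If it has a customer in $S$, then on each side of that customer we find an edge of $\bar\delta(S)$ or an end in $S$, so the contribution is at least 2. □

**Lemma 3** *Let $(u_1,\ldots,u_{2\mu})$ be a uniformly random ordering of a customer set $U$. Let $\bar z$ be the expected incidence vector of a system of disjoint open routes, possibly overloaded, in which $u_1,\ldots,u_\mu$ are consecutive on one route and $u_{\mu+1},\ldots,u_{2\mu}$ on another, in these orders. If $|S\cap U|=\mu$, then $\sigma_S(\bar z)\ge\mu-1$.*

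**Proof** As above, $\sigma_S(\bar z)$ is twice the expected number of steps between customers that enter $S$. Each of the $2(\mu-1)$ steps within $U$ does so with probability $\mu^2/(2\mu(2\mu-1))>1/4$. □

**Lemma 4** *Let $\bar z$ be a convex combination of 0–1 points of $P_{\rm sym}$. Suppose that $\sigma_S(\bar z)\ge2$ whenever one of these points violates the balancing inequality for $S$. Then $\bar z\in P_{\rm mix}$.*

**Proof** Clearly $\bar z$ lies in $P_{\rm sym}$ and satisfies (2). Take a comb and its sets $S_j$ from Lemma 1. If some $\sigma_{S_j}(\bar z)\ge2$, then (4) gives $\kappa(\bar z)\ge0$. Otherwise, each of the 0–1 points satisfies the balancing inequalities for all the $S_j$. By (4) it has $\kappa\ge-1/2$, and hence $\kappa\ge0$ by integrality. Averaging gives $\kappa(\bar z)\ge0$. □

### Two families of instances

Fix integers $\ell\ge2$ and $\mu\ge3$. Let $K=2$ and $Q=2(\ell-1)(\mu+2)+\mu$. The customers form five groups.

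- Two *arms*, $A$ and $A'$, each occupy $\ell-1$ sites, with $\mu+2$ unit-demand customers at each site.
- The *hub* $U$ consists of $2\mu$ unit-demand customers at a site $h$.
- The *heavy tail* $B$ has total demand $Q-\mu-1$.
- The *light tail* $B'$ is one unit-demand customer.

In the *unit-demand instance*, the costs are shortest-path distances in the following graph. Take a cycle of $2\ell$ unit-length edges, with the depot and $h$ opposite each other. The interior vertices of its two halves are the sites of $A$ and $A'$. Attach vertices $w$ and $w'$ to $h$ by edges of length $\ell$. The tail $B$ consists of $Q-\mu-1$ unit-demand customers at $w$, and $B'$ is at $w'$. Note that $n=2Q\le8\ell\mu$.

In the *Euclidean instance*, the depot is $(0,0)$ and $h=(\ell,0)$. The sites of $A$ and $A'$ are $(j,0)$ and $(j,1)$, respectively, for $1\le j<\ell$. Here $B$ is a single customer, and both tails are at $h$.

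**Lemma 5** *The unit-demand instance has* $\mathrm{OPT}\ge6\ell-2$. *The Euclidean instance has* $\mathrm{OPT}\ge3\ell-1$.

**Proof** A vehicle that serves all of $B$ has room for only $\mu+1$ more customers. The other vehicle must then visit $h$ and every arm site, at a cost of at least $2\ell-1$. In the Euclidean instance the vehicle serving $B$ travels at least $\ell$, which gives the claim.

In the unit-demand instance, regard the routes as walks in the graph. Reaching one of $w$ and $w'$ costs at least $2\ell$, and reaching both costs at least $4\ell$. So the total is at least $6\ell$ if the vehicles share $B$, and at least $6\ell-1$ if one vehicle serves all of $B\cup B'$.

In the remaining case, the first vehicle serves $B$, while the second visits $w'$ and every vertex of the cycle. It suffices to show that the second walk has length at least $4\ell-2$. This is clear if it uses the edge $hw'$ more than once. Otherwise it ends at $w'$, and its cycle edges form a walk from the depot to $h$. By parity, the edges of one half of the cycle are all used an odd number of times, and those of the other half an even number of times. At most one edge is unused, since every vertex is visited. The length is therefore at least $\ell+2(\ell-1)+\ell$. □

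List each arm in order of distance from the depot, and list $B$ in any fixed order. Given an ordering $(u_1,\ldots,u_{2\mu})$ of $U$, consider the folded pair
$$\text{inner: }\ A,\ u_1,\ldots,u_\mu,\ A'\text{ reversed};\qquad\text{outer: }\ B\text{ reversed},\ u_{\mu+1},\ldots,u_{2\mu},\ B'. \tag{5}$$
Both paths have load $Q$, so (5) is a 0–1 point of $P_{\rm sym}$. It costs $4\ell$ in the unit-demand instance and $2\ell-2+2\sqrt2<2\ell+1$ in the Euclidean one.

**Theorem 2** *The supremum of* OPT/LB *over metric instances with positive optimum is $3/2$. It is unchanged if we require $K=2$ and unit demands, or $K=2$ and Euclidean costs in the plane.*

**Proof** Let $\bar z$ be the average of the points (5) over all orderings of $U$. Then $\bar z$ is also the average of the pairs of open routes
$$A,\ u_1,\ldots,u_\mu,\ B\qquad\text{and}\qquad A',\ u_{\mu+1},\ldots,u_{2\mu},\ B',$$
where we ignore capacities. Indeed, in both cases each arm and each tail is joined to a uniformly random hub customer, $2(\mu-1)$ edges are spread uniformly over $E(U)$, and all other variables agree.

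If a point (5) violates the balancing inequality for $S$, then $|S\cap U|=\mu$ by Lemma 2. Lemma 3 gives $\sigma_S(\bar z)\ge2$, and so $\bar z\in P_{\rm mix}$ by Lemma 4. By Lemma 5, the two instances have ratios at least $(6\ell-2)/(4\ell)$ and $(3\ell-1)/(2\ell+1)$. Both tend to $3/2$, and Theorem 1 gives the matching upper bound. □

The second representation shows that $\bar z$ also satisfies every inequality that is valid for the *uncapacitated* open problem with two vehicles.

## Consequences for branch-and-cut

A weak root bound might still be repaired by a little branching. We now show that, on the unit-demand instances, it cannot. For each $X\subset U$ with $|X|=\mu$, fix one point $z^X$ of the form (5) with $\{u_1,\ldots,u_\mu\}=X$.

**Theorem 3** *Any family of fewer than $\binom{2\mu}{\mu}/(2n)$ balancing and comb inequalities is satisfied by one of the points $z^X$.*

**Proof** By Lemma 2, the balancing inequality for $S$ can cut off $z^X$ only if $X=S\cap U$. If a comb cuts off $z^X$, then $\kappa(z^X)\le-1$, so by (4) one of its at most $2n$ sets has $\sigma_{S_j}(z^X)<0$. Each inequality therefore cuts off at most $2n$ of the $\binom{2\mu}{\mu}$ points. □

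Consider any branch-and-cut algorithm in the variables $(x,y)$ that starts from (1) and obeys two rules.

- Each cut is a symmetric, balancing or comb inequality, or a general-purpose cut. The latter means an inequality valid for all integer points of the current linear program, such as a Gomory cut.
- Each integer point of $P_{\rm sym}$ that is feasible at a node remains feasible at one of its children.

The second rule permits branching on variables, on customer sets and on arbitrary integer disjunctions.

**Corollary 1** *On the unit-demand instance, where* $\mathrm{OPT}\ge6\ell-2$, *such an algorithm must generate at least $2^{n/(8\ell)}/(2n)$ balancing and comb inequalities before its global lower bound exceeds $4\ell$.*

**Proof** We have $\binom{2\mu}{\mu}\ge2^\mu\ge2^{n/(8\ell)}$. If fewer inequalities have been generated, some $z^X$ satisfies them all. By induction on the steps of the algorithm, $z^X$ is feasible at some leaf of the current tree. That leaf has bound at most $4\ell<\mathrm{OPT}$, so it cannot have been pruned. □

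Whole rounds of general-purpose cuts fare little better. Recall that a *split cut* is an inequality valid on both sides of an integer disjunction $\pi z\le\pi_0$ or $\pi z\ge\pi_0+1$. Adding all split cuts to a rational polyhedron is equivalent to adding finitely many of them (Cook *et al*, 1990).

**Corollary 2** *On the unit-demand instance, the lower bound after $t$ rounds of all split cuts, starting from $P_{\rm mix}$, is at most $4\ell$ whenever $t+2\le\mu/\log_2(2n^2)$.*

**Proof** There are fewer than $n^2$ variables. By linear programming duality, a split cut is implied on each side of its disjunction by at most $n^2$ constraints of the previous round. By induction, each constraint present after $t$ rounds cuts off at most $2n(2n^2)^t$ of the points $z^X$. The lower bound is in turn implied by at most $n^2$ constraints. Together these cut off fewer than $(2n^2)^{t+2}\le2^\mu$ points, so some $z^X$ satisfies them. □

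The difficulty disappears when the routes are closed.

**Proposition 1** *For the closed version of the unit-demand instance, the degree equations, non-negativity and $\ell+1$ rounded capacity inequalities give the optimal value $8\ell$.*

**Proof** The shadow of (5) is a closed solution of cost $8\ell$. Let $\delta(S)$ denote the cut of $S$ including depot edges, and put $S_j=\{i:c_{0i}\ge j\}$ for $1\le j\le\ell$. Since $q(S_j)>Q$, the rounded capacity inequalities give $x(\delta(S_j))\ge4$. We also have $x(\delta(B))\ge2$ and the degree equation $x(\delta(B'))=2$. Following shortest paths in the graph, the cost of any such $x$ is at least
$$\sum_{j=1}^\ell x(\delta(S_j))+\ell\,x(\delta(B))+\ell\,x(\delta(B'))\ge8\ell.\qquad\square$$

## Stronger inequalities and column generation

Two natural remedies remain: new classes of asymmetric inequalities, and column generation. We treat both at once.

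**Definition 2** Let an inequality have coefficients $\beta_{0i}$ on $y_{0i}$ and $\beta_{i0}$ on $y_{i0}$. Its *asymmetry* is the vector $d$ with $d_i=\beta_{0i}-\beta_{i0}$. The inequality is *$L$-simple* if $d$ takes at most $L$ distinct values, or if some positive multiple of $d$ is an integer vector with entries of absolute value at most $2^L$.

Symmetric inequalities are 1-simple and balancing inequalities are 2-simple. The definition places no restriction on the coefficients of $x$, on the sums $\beta_{0i}+\beta_{i0}$, or on the effort needed to prove validity.

Let $P_{\rm sp}$ be the set partitioning relaxation, expressed in the variables $(x,y)$. It consists of the non-negative combinations of incidence vectors of elementary open routes of load at most $Q$, with total multiplier $K$, that cover each customer exactly once. Column generation over $q$-routes, or any other superset of these routes, gives a relaxation containing $P_{\rm sp}$.

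**Theorem 4** *Let $\ell,L\ge2$ be integers and put $M=\ell(L+3)\lceil2\log_2\ell+3\rceil$. There is an instance in the Euclidean plane, with general demands, $K=2^{M+1}-1$ vehicles and $O(K^2)$ customers, and a point $z^*\in P_{\rm mix}\cap P_{\rm sp}$ satisfying every valid $L$-simple inequality, such that*
$$\frac{\mathrm{OPT}}{c(z^*)}\ge\frac{3\ell-5}{2\ell+2}.$$

Appendix A contains the proof. For fixed $\ell$ we have $L=\Theta(\log K)$. Hence the worst-case ratio is still exactly $3/2$ when $P_{\rm mix}\cap P_{\rm sp}$ is strengthened by all valid $o(\log K)$-simple inequalities. A standard rounding argument shows that the order $\log K$ cannot be raised.

**Proposition 2** *For every metric instance and $0<\varepsilon<1$, there is a valid inequality that, together with (1), gives a lower bound of at least* $\frac{1-\varepsilon}{1+\varepsilon}\mathrm{OPT}$. *Its asymmetry takes at most $2+\log_{1+\varepsilon}(K/\varepsilon)$ values, all of them integers between 0 and $3K/\varepsilon$.*

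**Proof** We may assume that $u=\varepsilon\,\mathrm{OPT}/K$ is positive. Let $j_i$ be the least non-negative integer with $u(1+\varepsilon)^{j_i}\ge c_{0i}$, and put $d_i=\lceil(1+\varepsilon)^{j_i}\rceil$. Then
$$c_{0i}\le ud_i\le(1+\varepsilon)c_{0i}+u.$$
The triangle inequality gives $c_{0i}\le\mathrm{OPT}$, so $d$ has the stated form. The inequality
$$\sum_{1\le i<j\le n}(c_{ij}/u)x_{ij}+\sum_{i\in V_c}d_iy_{0i}\ge\mathrm{OPT}/u$$
is valid. With (1), it implies $(1+\varepsilon)c(z)+uK\ge\mathrm{OPT}$. □

## Conclusion

For metric costs, complete knowledge of the closed polytope, together with the balancing inequalities, recovers exactly two-thirds of the open optimum in the worst case. Mixed strengthened combs and column generation do not change this fraction. To raise it by adding inequalities in the variables $(x,y)$, one needs asymmetries with $\Omega(\log K)$ distinct values, and that many suffice.

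These are worst-case statements, and they do not conflict with the good performance observed on benchmarks. Theorem 4 uses large fleets and large demands, although the demands have only polynomially many digits. We do not know whether it holds for unit demands. It also does not cover cuts written in the route variables, such as the subset-row inequalities of Jepsen *et al* (2008).

## Appendix A

To prove Theorem 4, we use gadgets resembling the Euclidean instance at $M$ different scales. Serving a gadget cheaply consumes tokens from a small shared supply, so most of the cost comes from gadgets served expensively. The expected shadow does not reveal which gadgets receive the tokens, and an $L$-simple inequality is sensitive to too few scales to detect the shortage. Additional *decoy* customers hide the shortage from the set partitioning relaxation.

### The customers

Put $W=2^{M-1}$. For $j=0,\ldots,M-1$, create $2^j$ *gadgets* of *size* $W/2^j$, and write $W_g$ for the size of gadget $g$. The gadgets of any one size have total size $W$, so $\sum_gW_g=MW$. There are $G=2W-1$ gadgets, and $K=2G+1$. Put $m=4G$ and $J=2MW/\ell$, which is an integer.

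Gadget $g$ has two arms, $A_g$ and $A'_g$. They have one customer at each point $(jW_g,0)$ and $(jW_g,W_g)$, respectively, in the order $j=1,\ldots,\ell-1$. At $(\ell W_g,0)$, the gadget has a set $U_g$ of six hub customers and two *tips*, $b_g$ and $b'_g$.

All remaining customers are located at the depot $(0,0)$. They are:

- $\binom m2=2G(m-1)$ *tokens*, of which $J$ are positive, $J$ are negative and the rest are blank;
- $\binom m2$ *decoys*, identified with the edges of the complete graph on $\{1,\ldots,m\}$;
- one *ballast* customer;
- $2Gm+\binom m2+2$ *connectors*.

Tokens, decoys and the ballast are called *items*. The *star* of $u\in\{1,\ldots,m\}$ is the set of $m-1$ decoys incident with $u$. Since $\ell\le M\le K$, there are $O(K^2)$ customers.

### The demands

Each customer first receives a *weight* and a vector of *charges*. Put $\tau=2m+\ell-2$, $\theta=m^2+2\tau$ and $N=3\theta+2\tau$. Tips have weight $\tau$, hub customers have weight $\theta$, the ballast has weight $N-m(m-1)-2$, and all others have weight 1. The total weight is $KN$, and $4\theta>N$.

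The charge vector has the following coordinates, with all unspecified entries equal to zero.

(a) For each two consecutive customers of an arm, there is a coordinate in which they have charges $+1$ and $-1$.

(b) For each gadget, there is a coordinate in which its two tips and the first customers of its two arms have charge $+3$, and its hub customers have charge $-2$.

(c) For each ordered quadruple $(u,v,u',v')$ of distinct elements of $\{1,\ldots,m\}$, there is a coordinate in which the decoys $uv$ and $u'v'$ have charge $+1$, and $uu'$ and $vv'$ have charge $-1$.

(d) In one final coordinate, the first customers of $A_g$ and $A'_g$ have charges $W_g$ and $-W_g$, and the positive and negative tokens have charges $+1$ and $-1$. Divide $\{1,\ldots,m\}$ among the $2G$ arms so that each *owns* two elements. Let $t_u=-W_g$ if $A_g$ owns $u$, and $t_u=W_g$ if $A'_g$ does. Decoy $uv$ has charge $(t_u+t_v)/(m-2)$.

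Since $\sum_ut_u=0$, the star of $u$ has charge $t_u$ in coordinate (d), and zero in all others. The set of all decoys has zero charge, as do the set of all tokens and the set of all customers.

We turn these vectors into demands by the usual positional encoding (eg, Garey and Johnson, 1979). Multiply the charges by $m-2$ to obtain integers $v_i^0,\ldots,v_i^{p-1}$, and let $\omega_i$ be the weight of $i$. Put $\Lambda=1+\max_k\sum_i|v_i^k|$ and
$$q_i=\Lambda^p\omega_i+\sum_{k=0}^{p-1}\Lambda^kv_i^k,\qquad Q=\Lambda^pN.$$
For every set $S$ we have $|v^k(S)|\le\Lambda-1$. Hence the demands are positive, and $q(S)=Q$ if and only if $S$ has weight $N$ and zero charge. The total demand is $KQ$, so every route of a feasible solution has weight $N$ and zero charge.

### Feasible solutions

A *lead* is an alternating sequence of $m$ connectors and $m-1$ items. A *layout* divides the customers into $K$ paths as follows. Each arm is preceded by its own lead, giving an *extended arm* of weight $\tau$, provided the lead does not contain the ballast. Each gadget is then either

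- *folded*: one path joins the far ends of its two extended arms through three hub customers, and another joins $b_g$ to $b'_g$ through the other three; or
- *unfolded*: the extended arm $A_g$ continues through three hub customers to $b_g$, and the extended arm $A'_g$ continues through the other three to $b'_g$.

The remaining $\binom m2+2$ connectors and $\binom m2+1$ items alternate on one *spare* path.

In a *random layout*, we fix the set of unfolded gadgets and the positions of the items. We then permute the connectors uniformly among all connector positions, and each $U_g$ uniformly among its six positions.

**Lemma 6** *All random layouts, regarded as systems of closed routes, have the same expected incidence vector. If a set $\Gamma$ of gadgets has total size at most $J$, then the items can be placed so that every layout with unfolded set $\Gamma$ and these item positions is feasible.*

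**Proof** In every layout, each item has two connectors as neighbours, and the first customer of each arm has one. Each tip, and the last customer of each arm, has one hub neighbour. There are four edges within each $U_g$. The path ends are the tips and $2G+2$ connectors. The only other edges are the fixed ones within arms. This proves the first claim.

For the second, put the decoys and the ballast on the spare path. For each $g\in\Gamma$, put $W_g$ negative tokens in the lead of $A_g$ and $W_g$ positive tokens in the lead of $A'_g$. The remaining signed tokens form at most $J\le MW\le2GW$ pairs of opposite sign. Each of the $2G$ leads has at least $m-1-W\ge2W$ free item positions, so we can distribute these pairs without splitting any. Fill the remaining positions with blank tokens. Every path now has weight $N$ and zero charge. □

**Lemma 7** $\mathrm{OPT}\ge(3\ell-5)MW$.

**Proof** Take a feasible solution. We first show that at most two routes contain decoys. Colour each decoy by its route. By (c), the three perfect matchings on any four elements of $\{1,\ldots,m\}$ have the same multiset of colours.

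Suppose that three colours occur. Some adjacent edges $uv$ and $uw$ have different colours, say red and blue. For any further element $s$, each perfect matching on $\{u,v,w,s\}$ has one red and one blue edge. So all edges meeting $\{u,v,w\}$ are red or blue, and an edge $ss'$ of a third colour avoids this set. That colour then occurs in $\{uv,ss'\}$ but not in $\{us,vs'\}$, a contradiction.

By (a), no arm is split between routes. Since $4\theta>N$, a route has at most three hub customers. By (b), a route that meets gadget $g$ therefore contains exactly three customers of $U_g$, together with two of $A_g,A'_g,b_g,b'_g$. It follows that each gadget is served by exactly two routes, which meet no other gadget. Each costs at least $\ell W_g$. If one of them contains both arms, it visits $2\ell-1$ distinct non-zero points of the lattice $W_g\mathbb Z^2$, and the two routes together cost at least $(3\ell-1)W_g$.

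If instead the arms are on different routes, then by (d) the route of $A_g$ contains a decoy or at least $W_g$ negative tokens. Such gadgets have total size at most $J+2W\le4MW/\ell$, since $M\ge\ell$. The total cost is thus at least
$$(3\ell-1)MW-(\ell-1)\cdot 4MW/\ell\ge(3\ell-5)MW.\qquad\square$$

### The fractional point

Let $z^0$ be the expectation of a feasible random layout with all gadgets folded and each path oriented by a fair coin. Then $z^0\in P$, and $z^0$ has $y_{0i}=y_{i0}$ for all $i$.

Let $z^1$ be the expectation of a random layout with all gadgets unfolded, each gadget path starting at its lead, and the spare path oriented by a fair coin. Capacities are ignored here, and the placement of the items does not affect $z^1$. By Lemma 6, $z^0$ and $z^1$ have the same shadow.

We have $c(z^1)\le(2\ell+1)MW$. In $z^0$, each tip starts a route with probability $1/2$, so $c(z^0)=c(z^1)+\ell MW$. We define
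$$z^*=(1-1/\ell)\,z^1+(1/\ell)\,z^0,\qquad\text{so that}\qquad 0<c(z^*)\le(2\ell+2)MW. \tag{A.1}$$

**Lemma 8** $z^*\in P_{\rm mix}\cap P_{\rm sp}$.

**Proof** Both sets are convex and contain $P$, so it suffices to treat $z^1$.

Take the feasible random layout with all gadgets folded. Make the two paths of each gadget a folded pair, with the tips on the outer path, and orient the spare path by a fair coin. This gives 0–1 points of $P_{\rm sym}$ with expectation $z^1$. If one of them violates the balancing inequality for $S$, then $|S\cap U_g|=3$ for some $g$, by Lemma 2. Lemma 3, applied to the unfolded representation, gives $\sigma_S(z^1)\ge2$. Hence $z^1\in P_{\rm mix}$ by Lemma 4.

Next, for each arm and each of the two elements $u$ that it owns, take the unfolded path of that arm, starting at its lead, with the star of $u$ as the items of the lead. Give this route multiplier $1/2$. Give multiplier 1 to a spare path holding all the tokens and the ballast. Average each route over uniform choices of distinct connectors and of distinct hub customers from its gadget.

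All these routes are elementary, with weight $N$ and zero charge, and so have load $Q$. Each decoy lies in two stars, so every item is covered exactly once. The counts in the proof of Lemma 6 now show that the combination equals $z^1$. Thus $z^1\in P_{\rm sp}$. □

**Lemma 9** *The point $z^*$ satisfies every valid $L$-simple inequality.*

**Proof** Let the inequality be $f(z)\le f_0$, with asymmetry $d$. Every point $z$ with the same shadow as $z^0$ satisfies
$$f(z)=f(z^0)+\tfrac12\sum_id_i(y_{0i}-y_{i0}). \tag{A.2}$$
Let $\bar d$ be the mean of $d$ over the connectors. An unfolded path running from its lead to a tip $b$ contributes $\frac12(\bar d-d_b)$, in expectation, to the last term of (A.2). Reversing the path changes the sign. Put
$$\phi_g=\tfrac12\left(|\bar d-d_{b_g}|+|\bar d-d_{b'_g}|\right),\qquad\Phi=\sum_g\phi_g.$$
Then $f(z^*)\le f(z^0)+(1-1/\ell)\Phi$.

If $\Gamma$ has total size at most $J$, take the feasible random layout given by Lemma 6. Orient each unfolded path in the direction with the larger expected contribution, and all other paths by fair coins. Validity and (A.2) give
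$$f_0\ge f(z^0)+\sum_{g\in\Gamma}\phi_g.$$
It is therefore enough to find such a set $\Gamma$ with $\sum_{g\in\Gamma}\phi_g\ge(1-1/\ell)\Phi$. We may assume that $\Phi>0$.

The non-zero numbers $|\bar d-d_i|$ can be covered by $L+3$ intervals of the form $[a,2a]$. This is immediate if $d$ takes at most $L$ values. Otherwise, scale the inequality so that $d$ is integral with $|d_i|\le2^L$. Then $L+1$ intervals cover $[1,2^{L+1}]$, and at most two integers lie at distance less than 1 from $\bar d$. Each $\phi_g$ lies between one half of the larger of its two absolute differences and that difference itself. So the non-zero $\phi_g$ are covered by $L+3$ intervals of the form $[a/2,2a]$.

Put $\eta=\Phi/(MW)$ and $\Gamma=\{g:\phi_g\ge\eta W_g/\ell\}$. The gadgets outside $\Gamma$ contribute at most $\Phi/\ell$ to $\Phi$, as required. It remains to bound the total size of $\Gamma$.

The gadgets with $\phi_g>\ell\eta W_g$ have total size at most $\Phi/(\ell\eta)=MW/\ell$. Every other gadget of $\Gamma$ satisfies
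$$\phi_g/(\ell\eta)\le W_g\le\ell\phi_g/\eta.$$
For $\phi_g\in[a/2,2a]$, this confines $W_g$ to an interval whose endpoints have ratio $4\ell^2$. Such an interval contains at most $2\log_2\ell+3$ powers of two, and the gadgets of each size have total size $W$. These other gadgets therefore have total size at most
$$(L+3)(2\log_2\ell+3)W\le MW/\ell.$$
Hence $\Gamma$ has total size at most $2MW/\ell=J$. □

**Proof of Theorem 4** The instance is feasible by Lemma 6. Lemmas 8 and 9 show that $z^*$ satisfies all the stated constraints, and Lemma 7 with (A.1) gives the ratio. □
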